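# LOCATING THE DISCONTINUITIES OF A DENSITY IN DECONVOLUTION PROBLEMS WITH UNKNOWN SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We observe one sample from a piecewise smooth density, contaminated by errors whose law is symmetric and otherwise unknown. In general the density is then not identified. We show that the number, locations and relative sizes of its jumps are identified within a class of regular configurations, provided that the error characteristic function is nonzero at almost all high frequencies. The class contains every single jump, every pair of jumps of unequal absolute size, and any larger number of jumps whose locations avoid finitely many hyperplanes. Suppose that the density has a regular configuration and $m$ bounded, integrable derivatives between its jumps. We construct an estimator of the locations that uses only $m$ and a prior bound on the configuration. Its rate is $n^{-(m+1)/(2m+2\beta+1)}$ for ordinary smooth errors of order $\beta>1/2$, $n^{-1/(2\beta+1)}$ for order $\beta<1/2$, and $(\ln n)^{-(m+1)/\beta}$ for supersmooth errors of order $\beta$. Under a standard condition on the derivative of the error characteristic function, these are the minimax rates for a known error law. For $m\ge2$ and characteristic functions with an exact polynomial tail, an undersmoothed version is asymptotically normal.

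*Key words and phrases:* Asymptotic distribution, boundary points, deconvolution, discontinuity points, identification, minimax rates, phase function, unknown error distribution.

## 1. Introduction

We study the estimation of the points at which a density jumps, when the data contain additive measurement errors. These points include the endpoints of the support at which the density does not vanish. They are needed to correct deconvolution density estimators, and they represent frontiers in efficiency analysis.

For a known error law the problem is well understood. Neumann (1997) found optimal rates for a density that is Lipschitz away from one jump. Delaigle and Gijbels (2006) maximised the derivative of a deconvolution kernel estimator and obtained the limit law of the maximiser. In the white noise model, Goldenshluger, Tsybakov and Zeevi (2006) showed that higher smoothness gives faster rates; see also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008).

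The error law is rarely known, however, and Delaigle and Gijbels (2006) point to additional data as the remedy. Work that avoids additional data has concentrated on one endpoint. Hall and Simar (2002) let the error variance tend to zero. Kneip, Simar and Van Keilegom (2015) take normal errors of unknown variance. Florens, Simar and Van Keilegom (2020) allow a symmetric error and approximate the target density by a flexible parametric family. Delaigle and Hall (2016) recover a whole distribution from its phase function, assuming that it has no symmetric component.

We show that, for locating a regular configuration of jumps, symmetry of the error is enough. The jumps may be interior or boundary points, and their number is unknown. We impose no condition on the support or shape of the density, and it may have a symmetric component, so that it is not itself identified. Even so, one estimator attains the known-error minimax rate for ordinary smooth errors of any order other than $1/2$, and for supersmooth errors. It does not need to know the type or the order of the error. To our knowledge, such a result was not available even for one interior jump.

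Several ingredients come from earlier work. The use of the phase follows Delaigle and Hall (2016). At high frequencies our problem resembles a location mixture of a symmetric law, with signed weights. For such mixtures with positive weights, Hunter, Wang and Hettmansperger (2007) gave an identification criterion of the type used below and treated two and three components; see also Bordes, Mottelet and Vandekerkhove (2006). Butucea and Vandekerkhove (2014) estimated these mixtures by a contrast built on an imaginary part. The Fourier expansion in the jumps of successive derivatives is classical; see Eckhoff (1995) and Batenkov (2015).

Section 2 defines the estimator, and Section 3 states the results. Section 4 discusses examples. All proofs are in Section 5.

## 2. The estimation method

We observe i.i.d. variables $Y_i=X_i+Z_i$, $i=1,\dots,n$, where $X_i$ has density $f_X$, and $Z_i$ is independent of $X_i$ and symmetric about zero. Write $\varphi$ for characteristic functions and Fourier transforms, and let $\hat\varphi_Y$ be the empirical characteristic function.

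Suppose that $f_X$ has $K\ge1$ jumps, at $\tau_1<\dots<\tau_K$, of sizes $d_j=f_X(\tau_j^+)-f_X(\tau_j^-)\neq0$. Put $a_j=d_j/d_1$. We call $\theta=(\tau,a)$ the *configuration* of $f_X$, and set
$$P_\theta(t)=\sum_{j=1}^K a_je^{i\tau_jt}.$$
For large $t$, $-it\varphi_X(t)$ is close to $d_1P_\theta(t)$. Since $\varphi_Z$ is real, the function $U=-i\hat\varphi_Y/|\hat\varphi_Y|$ carries the argument of $P_\theta$ modulo $\pi$, whatever the error law.

We use frequencies in a band $[1/h,2/h]$, where $h$ is a bandwidth. Throughout,
$$u=ht,\qquad \langle A\rangle=h\int_{1/h}^{2/h}A(t)\,dt,\qquad \|A\|_h=\langle|A|^2\rangle^{1/2},$$
and $|\cdot|$ is the maximum norm for vectors. Fix an integer $m\ge1$ and a constant $M>1$. Let $\Theta_K$ be the set of configurations with $K$ points such that $|\tau_j|\le M$, $\tau_{j+1}-\tau_j\ge1/M$ and $1/M\le|a_j|\le M$. Only finitely many $\Theta_K$ are nonempty.

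To allow for jumps in the derivatives of $f_X$, define
$$Q_{\theta,b}(t)=\sum_{j=1}^Ke^{i\tau_jt}\Big\{a_j+\sum_{l=1}^{m-1}b_{jl}(i/u)^l\Big\}.$$
Here $b$ ranges over the set $B_h$ of real arrays with $|b|\le h^{1/2}$ and $b_{1l}=0$ for even $l$. The last constraint removes real factors, which the phase cannot detect.

**Step 1.** Let $\Delta_K$ be the minimum of $\|\mathrm{Im}(U\overline{Q_{\theta,b}})\|_h$ over $\Theta_K\times B_h$. Let $\hat K$ be the smallest $K$ with $\Delta_K\le h^{1/4}$, or $1$ if there is none. Let $(\tilde\theta,\tilde b)$ be a measurable minimiser for $K=\hat K$, and write $\tilde P=P_{\tilde\theta}$ and $\tilde Q=Q_{\tilde\theta,\tilde b}$.

**Step 2.** Take an infinitely differentiable real function $\kappa$, with compact support in $(1,2)$, such that
$$\int u\kappa(u)\,du=1,\qquad \int u^{-l}\kappa(u)\,du=0\quad(l=0,\dots,m-1).\tag{2.1}$$
Let $\psi$ be the vector with components $\psi_j(t)=a_j\mathrm{Re}\{e^{i\tau_jt}\overline{P_\theta(t)}\}$, and let $\tilde\psi$ be its value at $\tilde\theta$. Define the symmetric matrix $G(a)$ by
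$$x^\top G(a)x=\Big(\sum_ja_j^2x_j\Big)^2+\frac12\sum_{j<l}a_j^2a_l^2(x_j+x_l)^2 .$$
Our diagnostic function is $\rho=\frac12\mathrm{Im}\{(U\overline{\tilde Q})^2\}$, and we put
$$\hat\tau_h=\tilde\tau+h\,G(\tilde a)^{-1}\langle\kappa(u)\rho\,\tilde\psi\rangle,\tag{2.2}$$
with $\hat\tau_h=\tilde\tau$ if $G(\tilde a)$ is singular. As Section 5 shows, $\rho$ agrees up to second order with a statistic that divides $\hat\varphi_Y$ by the true $\varphi_Z$.

To choose the bandwidth, let $\hat T$ be the largest $T\in\{1,2,4,\dots\}$ such that
$$n\|\hat\varphi_Y\|_{1/T}^2\ge T^{2m-1}+\ln n,\tag{2.3}$$
with $\hat T=1$ if there is none. If $\hat T\le n^{1/(2m+2)}$, our final estimator $\hat\tau$ is $\hat\tau_h$ with $h=4/\hat T$. Otherwise the error is very rough. It then pays to use frequencies at which $\hat\varphi_Y$ is pointwise mostly noise, and we proceed as follows.

**Step 3.** Compute $\tilde\theta$ by Step 1, with $m=1$ and $h=n^{-1/4}$. Halve $h$ repeatedly until $h\le1/n$, making the following update after each halving. For $z=(y_1,\dots,y_{\hat K},e_2,\dots,e_{\hat K})$ and $e_1=0$, let $\Lambda_z(t)=\sum_j(iu\tilde a_jy_j+e_j)e^{i\tilde\tau_jt}$. Consider the linear system in $z$
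$$\Big\langle \mathrm{Im}\big\{-it\hat\varphi_Y\,\overline{(\tilde P+\Lambda_z)}\big\}\;\mathrm{Im}\big(\tilde P\,\overline{\Lambda_w}\big)\Big\rangle=0\quad\text{for all }w\in\mathbb R^{2\hat K-1}.\tag{2.4}$$
If it has a unique solution and $|z|\le1$, replace $(\tilde\tau,\tilde a)$ by $(\tilde\tau+hy,\tilde a+e)$. Otherwise make no change. The last value of $\tilde\tau$ is $\hat\tau$.

## 3. Asymptotic Properties of the Estimator

Write $\theta\sim\theta'$ if $P_\theta\overline{P_{\theta'}}$ is real on $\mathbb R$. We call a configuration $\theta$ with $K$ points *regular* if

(R1) the differences $\tau_j-\tau_l$, $j>l$, are distinct, and $|a_2|\ne1$ when $K=2$;

(R2) no configuration $\theta'\neq\theta$ with at most $K$ points satisfies $\theta\sim\theta'$.

**Condition A.**

(A1) On each of the $K+1$ open intervals delimited by the $\tau_j$, $f_X^{(m-1)}$ is absolutely continuous. The piecewise derivatives satisfy $\|f_X^{(l)}\|_1+\|f_X^{(l)}\|_\infty\le L$ for $l=0,\dots,m$, and $|d_1|\ge1/L$.

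(A2) The configuration of $f_X$ lies in $\Theta$, a compact set of regular configurations contained in $\bigcup_K\Theta_K$.

Let $\mathcal F$ be the class of densities that satisfy Condition A. The estimator uses neither $L$ nor $\Theta$. We first settle identification.

**Theorem 3.1.** *(a) Consider models in which $f_X$ satisfies (A1) for some $L$, $Z$ is symmetric, and $\varphi_Z(t)\ne0$ for almost all large $t$. There exist two such models with configurations $\theta$ and $\theta'$ and the same law of $Y$ if and only if $\theta\sim\theta'$. In particular, among models with regular configurations, the law of $Y$ determines $K$, $\tau$ and $a$.*

*(b) Every configuration with $K=1$, or with $K=2$ and $|a_2|\neq1$, is regular. For each $K\ge3$ there is a finite union $H_K$ of hyperplanes of $\mathbb R^K$ such that every configuration with $\tau\notin H_K$ is regular, whatever its jump sizes.*

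The next result concerns a deterministic bandwidth. We adopt the convention that $|\hat\tau-\tau|=\infty$ when $\hat K\ne K$, so that every rate statement includes $\mathrm P(\hat K=K)\to1$. Let $\mathcal X=\{\tau_j+\tau_k-\tau_l:1\le j,k,l\le K\}$, and define vectors $\alpha_x\in\mathbb R^K$ by $\psi(t)\overline{P_\theta(t)}=\sum_{x\in\mathcal X}\alpha_xe^{-ixt}$.

**Theorem 3.2.** *(a) Let $h\to0$ and $v_n=O(h^2)$. Uniformly over $f_X\in\mathcal F$ and over all symmetric errors with $n^{-1}\int_{1/h}^{2/h}\varphi_Z^{-2}\le v_n$,*
$$|\hat\tau_h-\tau|=O_{\mathrm P}\big(h^{m+1}+hv_n^{1/2}\big).$$

*(b) Let $m\ge2$ and $f_X\in\mathcal F$. Let $Z$ be symmetric, with $t^\beta\varphi_Z(t)\to c_Z\ne0$ as $t\to\infty$ for some $\beta>0$. If $nh^{2m+2\beta+1}\to0$ and $nh^{2\beta+3}\to\infty$, then $\sqrt{nh^{2\beta-1}}\,(\hat\tau_h-\tau)\xrightarrow{L}N(0;\Sigma)$, where*
$$\Sigma=\frac{\pi\int\kappa^2(u)u^{2\beta+2}\,du}{d_1^2c_Z^2}\;G(a)^{-1}\Big\{\sum_{x\in\mathcal X}f_Y(x)\alpha_x\alpha_x^\top\Big\}G(a)^{-1}.$$
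*The matrix $\Sigma$ is positive definite if $f_Y>0$ on $\mathcal X$.*

Following Fan (1991), we call the error *ordinary smooth* of order $\beta>0$ if
$$c_0t^{-\beta}\le|\varphi_Z(t)|\le c_1t^{-\beta}\qquad(t\ge t_0),\tag{3.1}$$
and *supersmooth* of order $\beta>0$ if
$$c_0t^{-\beta_0}e^{-t^\beta/\gamma}\le|\varphi_Z(t)|\le c_1t^{\beta_0}e^{-t^\beta/\gamma}\qquad(t\ge t_0).\tag{3.2}$$
Here $c_0,c_1,t_0,\gamma>0$ and $\beta_0\ge0$ are constants. Put
$$r_n=\begin{cases}n^{-1/(2\beta+1)}&\text{under (3.1) with }\beta<1/2,\\ n^{-(m+1)/(2m+2\beta+1)}&\text{under (3.1) with }\beta>1/2,\\ (\ln n)^{-(m+1)/\beta}&\text{under (3.2).}\end{cases}$$
The following two theorems are our main result.

**Theorem 3.3.** *Suppose that $Z$ is symmetric and satisfies (3.1) with $\beta\neq1/2$, or (3.2). Then*
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup\ \mathrm P\big(|\hat\tau-\tau|>\lambda r_n\big)=0,$$
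*where the supremum is over $f_X\in\mathcal F$ and over all symmetric errors that satisfy the same condition with the same constants.*

**Theorem 3.4.** *Fix an error law as in Theorem 3.3. Suppose that, for $t\ge t_0$, $\varphi_Z$ has a continuous derivative that obeys the same upper bound as $\varphi_Z$. Suppose that $\Theta$ has an interior point and that $L$ is large enough. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{f_X\in\mathcal F}\mathrm P\big(|\check\tau-\tau_1|\ge cr_n\big)>0,$$
*where the infimum is over all estimators, including those that use the error law.*

Thus, over $\mathcal F$, knowing the error law does not improve the rate. The conditions cover Laplace, symmetrised gamma (with $\beta\ne1/2$), normal and Cauchy errors. For $\beta>1/2$, the rates of Delaigle and Gijbels (2006) are $r_n$ with $m=1$, and with $m=2$ when $f_X'$ does not jump. For $\beta<1/2$, their rate is $r_nn^{\epsilon}$.

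**Remark 1.** In general neither $f_X$ nor $d_1$ is identified, even when $\theta$ is regular. Let $Z=Z'+Z''$ with independent symmetric summands, where $Z'$ is zero with probability $1/2$ and Laplace otherwise. The pair $(X+Z',Z'')$ gives the same data as $(X,Z)$. It has the same configuration, but all jumps are halved.

**Remark 2.** The covariance $\Sigma/(nh^{2\beta-1})$ in Theorem 3.2(b) can be estimated without knowing the error law. Under the conditions of that result,
$$\|\hat\varphi_Y\|_h^2=\{1+o_{\mathrm P}(1)\}\,d_1^2c_Z^2h^{2\beta+2}\sum_ja_j^2\int_1^2u^{-2\beta-2}du,$$
by Lemma 5.1 and because $\mathrm E\|\hat\varphi_Y-\varphi_Y\|_h^2\le1/n=o(h^{2\beta+2})$. Hence $\log_2(\|\hat\varphi_Y\|_{2h}/\|\hat\varphi_Y\|_h)-1$ is consistent for $\beta$, and the display then estimates $d_1^2c_Z^2h^{2\beta}$ with relative error $o_{\mathrm P}(1)$. The remaining factors are estimated from $\tilde\theta$ and an ordinary kernel estimator of $f_Y$, merging estimated points of $\mathcal X$ that are less than $h$ apart. When $f_Y>0$ on $\mathcal X$, this gives asymptotically valid confidence intervals.

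**Remark 3.** Goldenshluger, Tsybakov and Zeevi (2006) obtain the exponent $(m+1)/(2m+2\beta+1)$ when the derivatives match across the jump. They remark that separate smoothness on the two sides would not improve on the Lipschitz rate. In the present model it does, because (2.1) removes the effect of jumps in the derivatives.

**Remark 4.** At $\beta=1/2$, Theorem 3.2(a) gives $n^{-1/2}$ and the proof of Theorem 3.4 gives the lower bound $(n\ln n)^{-1/2}$. We do not close this gap, and we do not adapt to $m$. We also make no optimality claim on subclasses of $\mathcal F$, such as densities with one-sided support.

## 4. Examples

The examples are analytic; we do not study finite sample performance.

For one jump, $G=1$ and $\psi=1$, so that $\hat\tau_h=\tilde\tau+h\langle\kappa\rho\rangle$. The limiting variance is $\pi f_Y(\tau)(d_1c_Z)^{-2}\int\kappa^2u^{2\beta+2}du$. It depends on the target through $f_Y(\tau)/d_1^2$, as in the known-error theorem of Delaigle and Gijbels (2006).

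For a density that is smooth on a compact interval and jumps at both ends, regularity means that the two boundary values differ. Delaigle and Gijbels (2006) simulate from four such densities. Their densities #2 and #4 are proportional to $-x^2+6x+5$ on $[0,5]$ and to $\sin x+1.1$ on $[0,25]$. They have $a_2=-2$ and $a_2\approx-0.88$. With Laplace errors, both endpoints are therefore estimated at the rate $n^{-(m+1)/(2m+5)}$ for any chosen $m$, without using the error law. Their densities #1 and #3 are symmetric and have $a_2=-1$. Any two configurations with $a_2=-1$ and the same midpoint satisfy $\theta\sim\theta'$, so these cases are not regular.

For three jumps, (R1) does not imply (R2). The factorisation $1+2x-x^3=(1+x)(1+x-x^2)$, with $x=e^{it}$, shows that the configuration $\tau=(0,1,3)$, $a=(1,2,-1)$ has the same phase, modulo $\pi$, as $\tau'=(1/2,3/2,5/2)$, $a'=(1,1,-1)$.

## 5. Proofs of the Results

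In the auxiliary results, $t\in[1/h,2/h]$ and $h$ is small. The constants $c$ and $C$, and those in $O(\cdot)$, depend only on $m$, $M$, $L$, $\Theta$ and $\kappa$. They may also depend on the constants of (3.1) or (3.2) when one of these is assumed. Since $f_Y\le L$, Plancherel's identity gives, for bounded $A$,
$$\mathrm E\big|\langle A\,(\hat\varphi_Y-\varphi_Y)\rangle\big|^2\le2\pi Ln^{-1}h\|A\|_h^2.\tag{5.1}$$

### 5.1. Auxiliary results

**Lemma 5.1.** *Let $f_X\in\mathcal F$ have configuration $\theta$. There are a real function $g(t)=d_1+O(h^2)$ and an array $b^\circ\in B_h$, with $|b^\circ|=O(h)$, such that $-it\varphi_X/g=Q_{\theta,b^\circ}+R$, where*
$$\|R\|_h=O(h^{m-1/2}),\qquad \sup_x|\langle\kappa(u)Re^{-ixt}\rangle|=O(h^m).$$
*In particular, $\|\varphi_X\|_h\asymp h$.*

**Proof.** Let $d_{jl}$ be the jump of $f_X^{(l)}$ at $\tau_j$, let $A_j(w)=\sum_{l<m}d_{jl}w^l$, and let $r=f_X^{(m)}$. Integrating by parts $m$ times gives
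$$-it\varphi_X(t)=\sum_je^{i\tau_jt}A_j(i/t)+(i/t)^{m-1}\varphi_r(t).$$
Let $g(t)$ be the even part of $A_1$ evaluated at $i/t$. It is real. Taylor expansion gives
$$A_j(i/t)/g(t)=\sum_{l<m}c_{jl}(i/t)^l+O(h^m),$$
with bounded real coefficients and $c_{j0}=a_j$. For $j=1$ the left side is one plus an odd function of $1/t$, so $c_{1l}=0$ for even $l\ge2$. Put $b^\circ_{jl}=c_{jl}h^l$. Then $R=(i/t)^{m-1}\varphi_r/g+O(h^m)$, and the first bound follows from $\|r\|_2\le L$.

For the second bound, replacing $g$ by $d_1$ costs $O(h^{m+3/2})$. Let $k$ be the Fourier transform of $\kappa(u)u^{1-m}$, which is integrable. Then
$$|\langle\kappa(u)t^{1-m}\varphi_re^{-ixt}\rangle|=h^{m-1}\Big|\int r(y)\,k\Big(\frac{y-x}{h}\Big)dy\Big|\le h^mL\|k\|_1 .$$
The last claim follows from $\|P_\theta\|_h^2=\sum_ja_j^2+O(h)$. ∎

When $\varphi_Z$ has no zero on the band, we write
$$V=\frac{-it\hat\varphi_Y}{g\varphi_Z}=Q_{\theta,b^\circ}+R+N,\qquad N=\frac{-it(\hat\varphi_Y-\varphi_Y)}{g\varphi_Z},\qquad\varepsilon=\|R\|_h+\|N\|_h.\tag{5.2}$$
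Then $U=\pm V/|V|$ almost everywhere. With $v_n$ as in Theorem 3.2,
$$\mathrm E\varepsilon^2=O(h^{2m-1}+v_n/h).\tag{5.3}$$

Consider two points $(\theta,b)$ and $(\theta',b')$ with the same $K$. Put $y=(\tau'-\tau)/h$, $e_{j0}=a_j'-a_j$ and $e_{jl}=b'_{jl}-b_{jl}$. We call $\eta=\max(|y|,|e|)$ their *distance*. If $\eta\le1$, then
$$Q_{\theta',b'}-Q_{\theta,b}=\sum_ja_jp_j(u)e^{i\tau_jt}+O(\eta^2+\eta|b'|),\qquad p_j(u)=iuy_j+\frac1{a_j}\sum_{l=0}^{m-1}e_{jl}(i/u)^l.\tag{5.4}$$
Note that $p_1$ is purely imaginary.

**Lemma 5.2.** *The following hold uniformly for $\theta$ in a small enough neighbourhood of $\Theta$.*

*(i) Let $\Psi$ be a product of two real or imaginary parts of the functions $e^{i\tau_jt}\overline{P_\theta}$, and let $\mu$ be its constant term. For continuously differentiable $A$, $\langle A(u)\Psi\rangle=\mu\int_1^2A+O(h\|A\|_{C^1})$. The constant term of $\psi\psi^\top$ is $G(a)$, and $G(a)^{-1}$ is bounded.*

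*(ii) For $p_j$ as in (5.4), $\big\|\mathrm{Im}\{\overline{P_\theta}\sum_ja_jp_j(u)e^{i\tau_jt}\}\big\|_h\ge c\eta$.*

**Proof.** By (R1) and compactness, the nonzero frequencies of $\Psi$ are bounded away from zero. Integration by parts gives the expansion in (i). For $p\in\mathbb C^K$,
$$\mathrm{Im}\Big\{\overline{P_\theta}\sum_ja_jp_je^{i\tau_jt}\Big\}=\sum_ja_j^2\,\mathrm{Im}\,p_j+\sum_{j<l}a_ja_l\,\mathrm{Im}\{(p_j-\bar p_l)e^{i(\tau_j-\tau_l)t}\}.$$
By (R1), the square of this function has constant term
$$q(p)=\Big(\sum_ja_j^2\,\mathrm{Im}\,p_j\Big)^2+\frac12\sum_{j<l}a_j^2a_l^2|p_j-\bar p_l|^2 .$$

Suppose that $q(p)=0$ and $\mathrm{Re}\,p_1=0$. Then all real parts vanish, $\mathrm{Im}\,p_j=-\mathrm{Im}\,p_l$ for $j\ne l$, and $\sum_ja_j^2\,\mathrm{Im}\,p_j=0$. This forces $p=0$; for $K=2$ we use $a_2^2\ne1$. By compactness, $q(p)\ge c|p|^2$ whenever $\mathrm{Re}\,p_1=0$.

Since $q(ix)=x^\top G(a)x$ for real $x$, part (i) follows. The square of the norm in (ii) is $\int_1^2q(p(u))\,du+O(h\eta^2)$. This is at least $c\eta^2$, because $u,1,\dots,u^{1-m}$ are linearly independent. ∎

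**Lemma 5.3.** *There are $\Delta_0,h_0,C>0$ with the following property. Let $h\le h_0$, let $\theta\in\Theta$ have $K$ points, let $\theta'\in\Theta_{K'}$ with $K'\le K$, and let $b,b'\in B_h$. If $\Delta=\|\mathrm{Im}(Q_{\theta,b}\overline{Q_{\theta',b'}})\|_h\le\Delta_0$, then $K'=K$ and $\eta\le C\Delta$.*

**Proof.** We first show that, along any sequence with $h\to0$ and $\Delta\to0$, we eventually have $K'=K$, and $\eta\to0$. We may pass to subsequences, and so assume that $K$ and $K'$ are fixed and that $\theta$ and $\theta'$ converge. Limits are marked by the superscript $\infty$.

Since $b,b'\to0$, we have $\|\mathrm{Im}(P_\theta\overline{P_{\theta'}})\|_h\to0$. Write $2i\,\mathrm{Im}(P_\theta\overline{P_{\theta'}})=\sum_\nu c_\nu e^{i\lambda_\nu t}$, with frequencies $\pm(\tau_j-\tau'_l)$ and coefficients $\pm a_ja'_l$. We may assume that every $(\lambda_\nu-\lambda_\mu)/h$ converges in $[-\infty,\infty]$. Group together the indices for which this limit is finite.

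Different groups are asymptotically orthogonal. The squared norm of the group of $\mu$ tends to $\int_1^2|\sum_\nu c_\nu^\infty e^{ix_\nu u}|^2du$, where $x_\nu=\lim(\lambda_\nu-\lambda_\mu)/h$. Each of these integrals must vanish. By linear independence of exponentials,
$$\sum_{\nu:\ \lambda_\nu-\lambda_\mu=o(h)}c_\nu^\infty=0\qquad\text{for every }\mu.\tag{5.5}$$
Adding (5.5) over the classes with a given limiting frequency shows that $\theta^\infty\sim\theta'^\infty$. By (R2), $K'=K$ and $\theta^\infty=\theta'^\infty$.

It remains to see that $y=(\tau'-\tau)/h\to0$. For $j\ne l$, (R1) shows that only the two frequencies $\tau_j-\tau_l'$ and $\tau_j'-\tau_l$ tend to $\tau_j^\infty-\tau_l^\infty$. Hence (5.5) gives $y_j+y_l\to0$, which is enough if $K\ge3$. If $K\le2$ and $y_1$ stays away from zero, apply (5.5) to the frequency $\tau_1-\tau_1'$. It gives $1=0$ if $K=1$, and $1-(a_2^\infty)^2=0$ if $K=2$. Both are false, so $\eta\to0$.

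Thus $K'=K$, and $\eta$ is as small as we wish, once $\Delta_0$ and $h_0$ are small. Now $\Delta=\|\mathrm{Im}\{(Q_{\theta',b'}-Q_{\theta,b})\overline{Q_{\theta,b}}\}\|_h$ and $Q_{\theta,b}=P_\theta+O(h^{1/2})$. By (5.4) and Lemma 5.2(ii), $\Delta\ge c\eta-C\eta(\eta+h^{1/2})\ge c\eta/2$. ∎

**Lemma 5.4.** *On the event $\varepsilon\le h^{1/4}$, we have $\hat K=K$, and the distance $\eta$ between $(\tilde\theta,\tilde b)$ and $(\theta,b^\circ)$ is at most $C\varepsilon$.*

**Proof.** Write $Q^\circ=Q_{\theta,b^\circ}$. Since $U\bar V$ is real, (5.2) gives $|\mathrm{Im}(U\overline{Q^\circ})|\le|R+N|$. Hence $\Delta_K\le\varepsilon\le h^{1/4}$ and $\hat K\le K$. Since $U$, $Q^\circ$ and $\tilde Q$ are bounded,
$$|\mathrm{Im}(Q^\circ\overline{\tilde Q})|\le|V|\,|\mathrm{Im}(U\overline{\tilde Q})|+C|R+N|\le C|\mathrm{Im}(U\overline{\tilde Q})|+C|R+N|.$$
Therefore $\|\mathrm{Im}(Q^\circ\overline{\tilde Q})\|_h\le C(\Delta_{\hat K}+\varepsilon)\le Ch^{1/4}$. Lemma 5.3 first gives $\hat K=K$. Then $\Delta_{\hat K}\le\varepsilon$, and the same lemma gives $\eta\le C\varepsilon$. ∎

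**Lemma 5.5.** *Let $W=\langle\kappa(u)\,\psi\,\mathrm{Im}(N\overline{P_\theta})\rangle$. On the event $\varepsilon\le h^{1/4}$,*
$$(\hat\tau_h-\tau)/h=G(a)^{-1}W+O(h^m+\varepsilon^2+h\varepsilon).$$

**Proof.** Put $D=V-\tilde Q$. By Lemma 5.4 and (5.4), $\|D\|_h\le C\varepsilon$. The number $s=V\overline{\tilde Q}=|V|^2-V\bar D$ satisfies $\mathrm{Im}\,s=\mathrm{Im}(D\overline{\tilde Q})$ and $|\mathrm{Im}\,s|\le|V||D|$. Moreover,
$$\rho=\frac{\mathrm{Re}\,s\ \mathrm{Im}\,s}{|V|^2}=\mathrm{Im}\,s-\frac{\mathrm{Re}(V\bar D)\,\mathrm{Im}\,s}{|V|^2}.$$
Hence, however small $|V|$ may be,
$$|\rho-\mathrm{Im}(D\overline{\tilde Q})|\le|D|^2.$$
As $\tilde Q-\tilde P=O(|\tilde b|)=O(\varepsilon+h)$, it follows that
$$\langle\kappa\rho\tilde\psi\rangle=\langle\kappa\tilde\psi\,\mathrm{Im}(D\overline{\tilde P})\rangle+O(\varepsilon^2+h\varepsilon).$$

We treat the three terms of $D=(Q^\circ-\tilde Q)+R+N$ in turn. Apply (5.4) with base point $(\tilde\theta,\tilde b)$, so that $y=(\tau-\tilde\tau)/h$. This gives
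$$\mathrm{Im}\{(Q^\circ-\tilde Q)\overline{\tilde P}\}=u\,\tilde\psi^\top y+\sum_{j,l}e_{jl}u^{-l}\,\mathrm{Im}\big(i^le^{i\tilde\tau_jt}\overline{\tilde P}\big)+O(\varepsilon^2+h\varepsilon).$$
By Lemma 5.2(i) and (2.1), the first term of $D$ contributes $G(\tilde a)y+O(\varepsilon^2+h\varepsilon)$. The function $\tilde\psi\overline{\tilde P}$ is a finite sum of exponentials with bounded coefficients, so $R$ contributes $O(h^m)$ by Lemma 5.1. On the band, $\tilde\psi\overline{\tilde P}-\psi\overline{P_\theta}=O(\eta)$, so $N$ contributes $W+O(\varepsilon^2)$.

Substitute these into (2.2). The term in $y$ cancels $\tilde\tau-\tau$. Finally, $G(\tilde a)^{-1}W=G(a)^{-1}W+O(\varepsilon^2)$, since $|W|\le C\varepsilon$. ∎

### 5.2. Proof of Theorem 3.1

**Part (a).** Suppose that $\varphi_X\varphi_Z=\varphi_{X'}\varphi_{Z'}$. Then $\varphi_X\overline{\varphi_{X'}}\varphi_Z=|\varphi_{X'}|^2\varphi_{Z'}$ is real. Hence $\varphi_X\overline{\varphi_{X'}}$ is real for almost all large $t$, and by continuity for all large $t$. One integration by parts and the Riemann–Lebesgue lemma give
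$$t^2\varphi_X\overline{\varphi_{X'}}=d_1d_1'P_\theta\overline{P_{\theta'}}+o(1).$$
A trigonometric sum that tends to zero vanishes identically, so $\theta\sim\theta'$. If both configurations are regular, apply (R2) to one with the larger number of points.

Conversely, let $S=P_\theta\overline{P_{\theta'}}$ be real. Then $S$ is even, and $P_\theta S=P_{\theta'}|P_\theta|^2$. Let $f_*$ be the average of the translates by $\pm\pi/2$ of $(1-\cos x)/(\pi x^2)$. This is a symmetric density with bounded, integrable derivatives of all orders, and $f_*(x)\ge c/(1+x^2)$. Its characteristic function $\varphi_*$ vanishes outside $[-1,1]$. Take a smooth even $\chi$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$, and set
$$\varphi_X=\varphi_*+\frac{\epsilon\chi P_\theta}{1-it},\quad\varphi_{X'}=\varphi_*+\frac{\epsilon\chi P_{\theta'}}{1-it},\quad\varphi_Z=\varphi_*+\frac{\epsilon\chi S}{1+t^2},\quad\varphi_{Z'}=\varphi_*+\frac{\epsilon\chi|P_\theta|^2}{1+t^2}.$$
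Each perturbation is $\epsilon$ times the transform of a real function of integral zero. That function is a combination of shifted exponential or Laplace densities, plus a Schwartz function. For small $\epsilon>0$ we therefore obtain four densities. The first two satisfy (A1) for some $L$, with configurations $\theta$ and $\theta'$. The last two are symmetric, and their transforms are nonzero for almost all $t\ge2$. Since $\varphi_*\chi=0$, we have $\varphi_X\varphi_Z=\varphi_{X'}\varphi_{Z'}$.

**Part (b).** Let $\theta'$ have $K'\le K$ points. The relation $\theta\sim\theta'$ reads
$$\sum_{j,p}a_ja_p'e^{i(\tau_j-\tau_p')t}=\sum_{j,p}a_ja_p'e^{i(\tau_p'-\tau_j)t}.\tag{5.6}$$
Let $\mathcal S$ be the span over $\mathbb Q$ of all $\tau_j$ and $\tau'_p$, and let $\ell:\mathcal S\to\mathbb R$ be $\mathbb Q$-linear and injective. Let $j_+$ and $j_-$ maximise and minimise $\ell(\tau_j)$, and define $p_\pm$ likewise for $\tau'$. On each side of (5.6), exactly one term has the frequency with the largest value of $\ell$. Equating these terms gives
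$$\tau_{j_+}+\tau_{j_-}=\tau'_{p_+}+\tau'_{p_-},\qquad a_{j_+}a'_{p_-}=a_{j_-}a'_{p_+}.\tag{5.7}$$

Take first $\ell(x)=x$. For $K=1$, (5.7) gives $\theta'=\theta$. For $K=2$ and $K'=1$, it gives $a_2=1$, which is excluded. For $K=K'=2$, it gives $a_2'=a_2$ and $\tau_1-\tau_1'=\tau_2'-\tau_2$. Then (5.6) reduces to $(1-a_2^2)\sin\{(\tau_1-\tau_1')t\}\equiv0$, so that $\theta'=\theta$.

Now let $K\ge3$, and assume for the moment that $\tau_1,\dots,\tau_K$ are linearly independent over $\mathbb Q$. Injective maps are dense among the $\mathbb Q$-linear maps $\mathcal S\to\mathbb R$. Hence every ordered pair of distinct indices occurs as $(j_+,j_-)$. The $\binom K2$ sums $\tau_j+\tau_l$, $j<l$, are distinct, so (5.7) forces $K'=K$ and
$$\{\tau'_p+\tau'_q:p<q\}=\{\tau_j+\tau_l:j<l\}.$$
Any three distinct indices give $2\tau'_p=(\tau_p'+\tau_q')+(\tau_p'+\tau_r')-(\tau_q'+\tau_r')$. Thus $\tau_p'=\sum_j\ell_j(\tau'_p)\tau_j$, where the $\ell_j$ are the coordinate maps, and $\sum_j\ell_j(\tau_p')=1$.

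Fix $j$, and let $x_1\le\dots\le x_K$ be the ordered values of $\ell_j(\tau_p')$. Their pairwise sums take exactly the values $0$ and $1$, so $x_1+x_2=0$. Apply $\ell$ to the first identity in (5.7) and let $\ell\to\ell_j$. This gives $x_1+x_K=1$. Since $x_2+x_K\le1$ and $x_{K-1}+x_K\le1$, we obtain $x_1=\dots=x_{K-1}=0$ and $x_K=1$. Hence every $\tau_p'$ is one of the $\tau_j$, and $\tau'=\tau$. The second identity in (5.7) then gives $a'=a$.

Finally we remove the independence assumption. Given a solution of (5.6), let $\mathcal V\subset\mathbb R^{K+K'}$ be the subspace defined by those equalities among the linear forms $\pm(\tau_j-\tau_p')$ that hold at $(\tau,\tau')$. With $a$ and $a'$ fixed, (5.6) holds throughout $\mathcal V$. For given $K$, only finitely many subspaces can arise in this way.

For each of them whose projection on the first $K$ coordinates is not onto, choose a hyperplane containing that projection. Let $H_K$ be the union of these hyperplanes and of those on which (R1) fails. If $\tau\notin H_K$, then $\mathcal V$ projects onto $\mathbb R^K$. So $(\tau,\tau')$ is a limit of points of $\mathcal V$ whose first $K$ coordinates are independent over $\mathbb Q$. At such points, sufficiently close to $(\tau,\tau')$, we have shown that the two configurations coincide. Passing to the limit gives $\theta'=\theta$. ∎

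### 5.3. Proof of Theorem 3.2

**Part (a).** By (5.3), $\mathrm E\varepsilon^2=O(h)$, so $\mathrm P(\varepsilon\le h^{1/4})\to1$. By (5.1), $\mathrm E|W|^2=O(v_n)$. Since $2m-1\ge m$, Lemma 5.5 gives
$$(\hat\tau_h-\tau)/h=G(a)^{-1}W+O_{\mathrm P}\big\{h^m+v_n/h+(hv_n)^{1/2}\big\}.\tag{5.8}$$
The result follows because $v_n/h=O(v_n^{1/2})$.

**Part (b).** Here we may take $v_n\asymp n^{-1}h^{-2\beta-1}$. The bandwidth conditions say that $h^{2m}=o(v_n)$ and $v_n=o(h^2)$. The remainder in (5.8) is therefore $o_{\mathrm P}(v_n^{1/2})$. Put
$$w_h(u)=\frac{d_1c_Z(h/u)^\beta}{g(u/h)\varphi_Z(u/h)},\qquad k_h(z)=\int\kappa(u)u^{\beta+1}w_h(u)\cos(uz)\,du .$$
From the definitions of $W$ and $\alpha_x$,
$$\sqrt{nh^{2\beta+1}}\,W=-\frac1{d_1c_Z\sqrt n}\sum_{i=1}^n(\xi_i-\mathrm E\xi_i),\qquad\xi_i=h^{-1/2}\sum_{x\in\mathcal X}\alpha_xk_h\Big(\frac{Y_i-x}h\Big).$$

Since $w_h\to1$ uniformly on $[1,2]$, the $k_h$ are uniformly bounded and converge in $L_2$ to a function of squared norm $\pi\int\kappa^2u^{2\beta+2}du$. The law of $Z$ has no atoms, so $f_Y$ is bounded and continuous. Products of terms with different $x$ have expectations tending to zero. Hence
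$$\mathrm E\xi_1\xi_1^\top\to\pi\int\kappa^2u^{2\beta+2}du\ \sum_xf_Y(x)\alpha_x\alpha_x^\top.$$
Also $\mathrm E\xi_1=O(h^{\beta+1/2})$, because $\varphi_Y=O(h^{\beta+1})$ on the band. As $|\xi_i|\le Ch^{-1/2}=o(n^{1/2})$, the Lindeberg theorem applies.

If $z^\top\alpha_x=0$ for all $x$, then $z^\top\psi\equiv0$. Hence $z^\top G(a)z=0$ and $z=0$, which proves the last assertion. ∎

### 5.4. Proof of Theorem 3.3

**The bandwidth.** By Markov's inequality, the event
$$n\|\hat\varphi_Y-\varphi_Y\|^2_{1/T}\le(T^{2m-1}+\ln n)/4\quad\text{for all }T=1,2,4,\dots$$
fails with probability at most $\sum_{k\ge0}4/(2^k+\ln n)$, which tends to zero. On this event, (2.3) holds if $n\|\varphi_Y\|_{1/T}^2$ exceeds $9/4$ times its right side, and fails if it is less than $1/4$ times its right side.

Under (3.1), Lemma 5.1 gives $\|\varphi_Y\|_{1/T}\asymp T^{-\beta-1}$ for large $T$. Hence $\hat T\asymp n^{1/(2m+2\beta+1)}$. Under (3.2),
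$$cT^{-\beta_0-1}e^{-(2T)^\beta/\gamma}\le\|\varphi_Y\|_{1/T}\le CT^{\beta_0}e^{-T^\beta/\gamma},$$
so that $c\ln n\le\hat T^\beta\le\{\gamma/2+o(1)\}\ln n$. On $[\hat T/4,\hat T/2]$ we then have $\varphi_Z^{-2}\le n^{2^{-\beta}+o(1)}$.

Suppose that (3.2) holds, or that (3.1) holds with $\beta>1/2$. With probability tending to one, $\hat\tau=\hat\tau_h$ with $h=4/\hat T$, and $h$ lies in a deterministic set of bounded cardinality. Each $h$ in this set satisfies $h^{m+1}\asymp r_n$ and $n^{-1}\int_{1/h}^{2/h}\varphi_Z^{-2}=O(h^{2m})$. Theorem 3.2(a) and a union bound give the result.

**The case $\beta<1/2$.** With probability tending to one, Step 3 is used. We apply the lemmas with $m=1$, so that $g=d_1$. At $h=n^{-1/4}$ we have $v_n=o(h^2)$. By Lemma 5.4, the starting value has $\hat K=K$ with probability tending to one, and is at distance $o_{\mathrm P}(1)$ from $\theta$.

Consider one update, with bandwidth $h$. Let $z^\circ=((\tau-\tilde\tau)/h,\,a-\tilde a)$, and suppose that $\eta=|z^\circ|$ is small. By (5.4), $P_\theta=\tilde P+\Lambda_{z^\circ}+O(\eta^2)$. On the band, $\varphi_Z$ has constant sign, and $\omega=h^{-\beta}|\varphi_Z|$ lies between two positive constants. Define
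$$\zeta_h=\max_{l=0,1,2}\ \sup_{x:\ \mathrm{dist}(x,\mathcal X)\le3h}\big|\langle\omega\,(R+N)\,u^le^{-ixt}\rangle\big|.$$
Up to a nonzero constant, $-it\hat\varphi_Y$ equals $\omega(P_\theta+R+N)$. With $s=z-z^\circ$, system (2.4) therefore becomes
$$\big\langle\omega\,\mathrm{Im}(\tilde P\overline{\Lambda_s})\,\mathrm{Im}(\tilde P\overline{\Lambda_w})\big\rangle+\mathcal B(s,w)=\mathcal A(w)\quad\text{for all }w.$$
Here $\mathcal B$ is a bilinear form of norm $O(\eta+\zeta_h)$, and $\mathcal A$ is a linear form of norm $O(\eta^2+\zeta_h)$. By Lemma 5.2(ii), the first term is at least $c|s|^2$ when $w=s$. Thus, if $\eta$ and $\zeta_h$ are below a constant, the solution is unique and
$$|z-z^\circ|\le C(\eta^2+\zeta_h).$$
The left side is the distance from $\theta$ after the update.

Halving $h$ at most doubles a distance. Hence there are constants $\eta_*,\zeta_*>0$ with the following property. If the distance after one step is at most $\eta_*$, and $\zeta_h\le\zeta_*$ at the next step, then the next update is accepted and its distance is again at most $\eta_*$.

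The contribution of $R$ to $\zeta_h$ is $O(h^{1/2})$. Let $F(x)=\langle\omega Nu^le^{-ixt}\rangle$. By (5.1), $\mathrm E|F(x)|^2+h^2\mathrm E|F'(x)|^2\le Cn^{-1}h^{-2\beta-1}$. On an interval $I$ of length $6h$,
$$\sup_I|F|^2\le Ch^{-1}\int_I\big(|F|^2+h^2|F'|^2\big).$$
So $\mathrm P(\zeta_h>\zeta_*)\le Cn^{-1}h^{-2\beta-1}$ at every step, for large $n$.

Fix $\lambda\ge1$, and sum this bound over the steps with $h\ge\lambda r_n$. The sum is geometric and is at most $C\lambda^{-2\beta-1}$. Outside an event of probability $C\lambda^{-2\beta-1}+o(1)$, the last such step, with bandwidth $h_*<2\lambda r_n$, ends with $|\tilde\tau-\tau|\le\eta_*h_*$. Each later step moves $\tilde\tau$ by at most its own bandwidth, so the total later movement is at most $h_*$. Hence $|\hat\tau-\tau|\le2(1+\eta_*)\lambda r_n$. ∎

### 5.5. Proof of Theorem 3.4

We move one jump and cancel the low frequencies of the resulting perturbation, as in the lower bounds of Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). A heavy-tailed base density is used as in Fan (1991).

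Let $(\tau,a)$ be an interior point of $\Theta$, and let $f_*$ be the Cauchy density. Let $J$ be compactly supported, with integral zero, and smooth on each side of a unit jump at the origin. Let $k$ be a real Schwartz function with $\varphi_k=1$ on $[-1,1]$, and put $k^h=k(\cdot/h)/h$. With $\delta=h^{m+1}$, define
$$f_0=f_*+\epsilon\sum_ja_jJ(\cdot-\tau_j),\qquad w=\epsilon\{J(\cdot-\tau_1-\delta)-J(\cdot-\tau_1)\},\qquad f_1=f_0+w-w*k^h.$$
Choose $\epsilon>0$ so small that $f_0$ and $f_0+w$ exceed $f_*/2$ for all $\delta\le1$.

Since $\|w\|_1=O(\delta)$ and $w$ has bounded support, $|w*k^h(x)|\le Ch^m/(1+x^2)$. The derivatives of $w*k^h$ of order at most $m$ are bounded in $L_1$ and $L_\infty$, uniformly in $h$. Thus, for large $L$ and small $h$, both $f_0$ and $f_1$ belong to $\mathcal F$. Their first jumps are $\delta$ apart.

The transform of $f_1-f_0$ is
$$\epsilon e^{i\tau_1t}\varphi_J(t)(e^{i\delta t}-1)\{1-\varphi_k(ht)\}.$$
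It vanishes for $|t|\le1/h$. Both it and its derivative are $O\{\min(\delta,1/|t|)\}$, because $\varphi_J$ and $\varphi_J'$ are $O(1/|t|)$. Under $f_0$, the density of $Y$ is at least $c/(1+y^2)$. By Plancherel's identity, the chi-squared divergence between the two laws of $Y$ satisfies
$$\chi^2\le C\int_{1/h}^\infty\min(\delta,1/t)^2\big\{\varphi_Z(t)^2+\varphi_Z'(t)^2\big\}\,dt.$$

Under (3.1), this is $O(\delta^2h^{2\beta-1})$ if $\beta>1/2$, $O\{\delta^2\ln(1/\delta)\}$ if $\beta=1/2$, and $O(\delta^{2\beta+1})$ if $\beta<1/2$. Under (3.2), it is $O\{\exp(-h^{-\beta}/\gamma)\}$. In each case of the theorem, taking $\delta=2cr_n$ with $c$ small gives $n\chi^2=O(1)$.

Any test between the two laws of the sample then has error probabilities that sum to at least $\frac12\exp(-n\chi^2)$ (Tsybakov (2009, Chapter 2)). An estimator within less than $\delta/2$ of the true first jump would decide correctly between them, and the result follows. ∎
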